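\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\wto}{\stackrel{w}{\longrightarrow}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf\boldmath #1}\ }
\newcommand{\eop}{~\rule{2mm}{2mm}\par\medskip}

\begin{document}
\title{Generalized order statistics as a growing sample:\\
a M\"untz zero--one law and extremes with random index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the size of an experiment depends on the data, the samples of all sizes must be defined together. Generalized order statistics (GOS), however, are defined for one size at a time. We find all parameter arrays for which the GOS from a continuous distribution are the order statistics of a single sequence in which, as in an i.i.d.\ sample, the ordering of the first $n$ terms is independent of their ordered values. This sequence is explicit and unique in law. For it, the Hewitt--Savage zero--one law, a de Finetti representation and the R\'enyi mixing of all weakly convergent statistics of the ordered sample are each equivalent to one condition of M\"untz type. We then take parameters $\gamma_{r,n}=g_{n-r+1}$ with $g$ non-decreasing, and random sizes $\nu_n$ such that $\nu_n/n$ has a positive limit in probability. We give necessary and sufficient conditions on $g$ under which every such $\nu_n$ can be replaced by an independent copy, with vanishing total variation error in the joint law of the $q$ smallest and $q$ largest observations, $q\ge2$. The conditions hold for $m$-GOS with $m>-1$, and no domain of attraction is assumed.
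\end{abstract}

\section{Introduction}
The generalized order statistics (GOS) of Kamps (1995) contain ordinary order statistics, sequential order statistics, progressively type II censored order statistics and records as special cases. A GOS model is given by a distribution function (df) $F$ and a triangular array of positive numbers with rows $(\gamma_{1,n},\dots,\gamma_{n,n})$. Let $E_1,E_2,\dots$ be independent standard exponential random variables (rv's) and put $Q(t)=F^{-1}(1-e^{-t})$. The GOS of size $n$ have the joint law of
\begin{equation}\label{gos}
Q\Big(\sum_{j=1}^{r}\frac{E_j}{\gamma_{j,n}}\Big),\qquad r=1,\dots,n
\end{equation}
(see Cramer and Kamps, 2003). The most studied subclass is that of the $m$-GOS, where $\gamma_{r,n}=k+(n-r)(m+1)$ with $k>0$ and $m>-1$. For a non-random size, the limit df's of its bivariate extremes were found by Barakat et al.\ (2014).

The theory of extremes with a random sample size $\nu_n$ has two parts.
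\begin{enumerate}
\item If $\nu_n$ is independent of the observations, one conditions on it. Only the law of the sample of each fixed size is needed.
\item If $\nu_n$ may depend on the observations, one usually assumes that $\nu_n/n$ converges in probability and uses mixing in the sense of R\'enyi (1958). For i.i.d.\ observations see Barndorff-Nielsen (1964), Galambos (1987, Section 6.2), Barakat and El-Shandidy (1990) and Silvestrov and Teugels (1998).
\end{enumerate}
Abd Elgawad et al.\ (2017) state results of both kinds for bivariate extreme $m$-GOS. Results of the second kind concern the joint law of the samples of different sizes, which \eqref{gos} does not specify. The proof of their mixing lemma (their Lemma 2.2) splits the sample into two independent parts. This step is available for i.i.d.\ observations, but it does not come from the definition of GOS. The difficulty is real: in Example 3.4 below, the first $n$ terms of a sequence have exactly the order statistics of an i.i.d.\ sample for every $n$, and yet the random index theorem fails.

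We therefore ask which GOS are the order statistics of one growing sample, and for which of these the random index theory is true. To make the question precise we keep one property of i.i.d.\ sampling. For a sequence $X_1,X_2,\dots$ of almost surely distinct rv's, let $\bX_n=(X_{1:n},\dots,X_{n:n})$ be the first $n$ terms in increasing order, and let $R_n=\#\{i\le n:X_i\le X_n\}$. The ranks $R_1,\dots,R_n$ encode the ordering of $X_1,\dots,X_n$. We call the sequence {\it rank-neutral} if $(R_1,\dots,R_n)$ is independent of $\bX_n$ for every $n$. A {\it growing GOS sample} based on a continuous df $F$ is a rank-neutral sequence such that $\bX_n$ has the law \eqref{gos} for every $n$.

Theorem 2.1 finds all arrays that admit a growing GOS sample, and shows that its law is unique. Theorem 2.2 shows that mixing, the zero--one law of Hewitt and Savage (1955) and de Finetti's theorem hold or fail together for this sample, and decides which is the case. Theorem 2.3 treats the arrays $\gamma_{r,n}=g_{n-r+1}$ with $g$ non-decreasing. It gives necessary and sufficient conditions for the random index theorem to hold in total variation, jointly for the lower and upper extremes. In particular it gives a meaning and a proof to the random index theorem for $m$-GOS, in a form that needs no normalizing constants.

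One case of the construction is known from the theory of random permutations. For $m$-GOS our sample is a monotone transform of the sequence that Kerov and Tsilevich (1995) associated with the Ewens distribution; see also Najnudel and Pitman (2019). Gnedin (2006) studied a two-parameter extension and showed that the sequence can be recovered from its ranks. For general arrays, our construction is an instance of the coupling of counting processes through their intensities (Whitt, 1981). The series in Theorem 2.2 is that of M\"untz's approximation theorem, and the estimate \eqref{conc} behind it is the probabilistic counterpart of the convergence of generalized Bernstein polynomials (Hirschman and Widder, 1949). Barber et al.\ (2023) compare de Finetti's theorem with the zero--one law for a different extension of exchangeability. To our knowledge, the three characterizations proved here are new.

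For continuous $F$, the map $x\mapsto-\log(1-F(x))$ turns a growing GOS sample into one based on the standard exponential df, and $Q$ turns it back. We therefore work with the exponential sample and denote it by $Z_1,Z_2,\dots$. Its spacings $Z_{r:n}-Z_{r-1:n}$, $1\le r\le n$, are independent and exponential with rates $\gamma_{r,n}$. We put $Z_{0:n}=0$ and $Z_{n+1:n}=\infty$. The symbols $\pto$, $\wto$, $d_{TV}$ and $[x]$ stand for convergence in probability, weak convergence, the total variation distance between laws and the integer part of $x$.

\section{Growing GOS samples and their random extremes}
\subsection{Existence and uniqueness of the growing sample}
Put $\gamma_{n+1,n}=0$ and $h_{r,n}=\gamma_{r,n+1}-\gamma_{r,n}$ for $1\le r\le n+1$.

\head{Theorem 2.1.} The following two conditions are equivalent:
\begin{itemize}
\item[$(i)$] there is a growing GOS sample with the array $(\gamma_{r,n})$;
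\item[$(ii)$] for every $n$, row $n$ is obtained from row $n+1$ by deleting one entry, and $h_{r,n}\ge0$ for all $r$.
\end{itemize}
Suppose that they hold. Let $g_{n+1}$ be the value of the deleted entry, and let $g_1=\gamma_{1,1}$. Then the law of $(Z_n)$ is unique, and its ranks are independent with
\begin{equation}\label{rank}
P(R_{n+1}=r)=\frac{h_{r,n}}{g_{n+1}},\qquad 1\le r\le n+1.
\end{equation}
Given $Z_1,\dots,Z_n$, the rv $Z_{n+1}$ has hazard rate $h_{r,n}$ on the interval $(Z_{r-1:n},Z_{r:n})$, $1\le r\le n+1$.

\head{Remark 2.1.} Under $(ii)$, row $n$ is a rearrangement of $g_1,\dots,g_n$. Every positive sequence $(g_n)$ occurs, since the non-increasing rearrangements satisfy $(ii)$.

\head{Proof of the implication $(i)\Rightarrow(ii)$:} Fix $n$ and write $\alpha_j=\gamma_{j,n}$, $\beta_j=\gamma_{j,n+1}$ and $g=\prod_{j\le n+1}\beta_j/\prod_{j\le n}\alpha_j$. Take a value $\sigma$ of $(R_1,\dots,R_n)$ that has positive probability, and let $p_i$ be the conditional probability of $R_{n+1}=i$ given $\sigma$.

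Given $\sigma$, the vector $\bZ_n$ has its unconditional law. Given $\sigma$ and $R_{n+1}=i$, the vector $\bZ_{n+1}$ has its unconditional law, and $\bZ_n$ arises from it by deleting the $i$th coordinate. This deletion merges spacings $i$ and $i+1$ if $i\le n$, and removes the last spacing if $i=n+1$. We thus have two expressions for the density of the spacings of $\bZ_n$, and they give
\begin{equation}\label{dens}
\prod_{j=1}^n e^{-\alpha_jt_j}
=\sum_{i=1}^n gp_i\,w_i(t_i)\prod_{j<i}e^{-\beta_jt_j}\prod_{i<j\le n}e^{-\beta_{j+1}t_j}
+\frac{gp_{n+1}}{\beta_{n+1}}\prod_{j=1}^n e^{-\beta_jt_j},
\end{equation}
where $w_i(t)=\int_0^te^{-\beta_is-\beta_{i+1}(t-s)}ds$. By continuity, \eqref{dens} holds for all $t_1,\dots,t_n\ge0$. Note that $w_i(0)=0$ and $w_i'(0)=1$.

Setting all variables equal to zero gives $gp_{n+1}=\beta_{n+1}$. Leaving only $t_i=t$ non-zero then gives
\begin{equation}\label{one}
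e^{-\alpha_it}-e^{-\beta_it}=gp_i\,w_i(t).
\end{equation}
Differentiating at zero, we get $gp_i=\beta_i-\alpha_i$, so that $h_{i,n}\ge0$. The Laplace transform of \eqref{one} now reads
$$\frac{gp_i}{(\alpha_i+s)(\beta_i+s)}=\frac{gp_i}{(\beta_{i+1}+s)(\beta_i+s)}.$$
Hence $p_i>0$ implies $\alpha_i=\beta_{i+1}$. Next leave only $t_i=s$ and $t_j=t$ non-zero, where $i<j\le n$. With \eqref{one}, the identity \eqref{dens} reduces to
$$(e^{-\alpha_is}-e^{-\beta_is})(e^{-\alpha_jt}-e^{-\beta_{j+1}t})=0.$$
Hence $p_i>0$ also implies $\alpha_j=\beta_{j+1}$.

Let $d$ be the least index with $p_d>0$. We have shown that $\alpha_j=\beta_j$ for $j<d$ and $\alpha_j=\beta_{j+1}$ for $d\le j\le n$. This proves $(ii)$, with $g_{n+1}=\beta_d=g$. The numbers $p_i=h_{i,n}/g$ do not depend on $\sigma$, so the ranks are independent and satisfy \eqref{rank}. Finally, $(Z_1,\dots,Z_n)$ is a function of the two independent vectors $(R_1,\dots,R_n)$ and $\bZ_n$, whose laws are now known. This proves uniqueness.

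\head{Proof of the implication $(ii)\Rightarrow(i)$:} Let $Z_1$ be exponential with rate $g_1$, and generate the later terms with the stated hazard rates. They are finite because $h_{n+1,n}>0$. Suppose that $\bZ_n$ has the required law and is independent of $(R_1,\dots,R_n)$. Keep the notation $\alpha_j,\beta_j,g$, with $\alpha_{n+1}=0$, and write $h_j=\beta_j-\alpha_j$. On the event $R_{n+1}=i$, the spacings $s_1,\dots,s_{n+1}$ of $\bZ_{n+1}$ have the sub-probability density
$$\Big(\prod_{j=1}^n\alpha_j\Big)\exp\Big(-\sum_{j\le i}\alpha_js_j-\sum_{j>i}\alpha_{j-1}s_j\Big)\cdot h_i\exp\Big(-\sum_{j\le i}h_js_j\Big).$$
If $h_i>0$, the deleted entry has position at most $i$, so $\alpha_{j-1}=\beta_j$ for all $j>i$. In every case, therefore, the density equals $(h_i/g)\prod_{j\le n+1}\beta_je^{-\beta_js_j}$. Thus $\bZ_{n+1}$ has the required law and is independent of $R_{n+1}$.

The conditional law of $Z_{n+1}$ depends on the past only through $\bZ_n$. Hence $(R_1,\dots,R_n)$ is independent of $(\bZ_n,Z_{n+1})$, and so of $(\bZ_{n+1},R_{n+1})$. This completes the induction.\eop

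\subsection{Mixing, the zero--one law and de Finetti's theorem}
A weakly convergent sequence of rv's is {\it mixing} if it has the same weak limit conditionally on every event of positive probability. Let
$$\cG_n=\sigma(\bZ_n,\bZ_{n+1},\dots)=\sigma(\bZ_n,Z_{n+1},Z_{n+2},\dots).$$
Then $\bigcap_n\cG_n$ consists of the events that are unchanged by finite permutations of the observations.

\head{Theorem 2.2.} Let $(Z_n)$ be an exponential growing GOS sample. The following five conditions are equivalent:
\begin{itemize}
\item[$(a)$] every row of the array is non-increasing, and $\displaystyle\sum_{n:\,g_n>K}\frac1{g_n}=\infty$ for every $K>0$;
\item[$(b)$] each $Z_i$ is almost surely a measurable function of $(R_1,R_2,\dots)$;
\item[$(c)$] every event in $\bigcap_n\cG_n$ has probability $0$ or $1$;
\item[$(d)$] every weakly convergent sequence of statistics $\varphi_n(\bZ_n)$ is mixing;
\item[$(e)$] every rank-neutral sequence whose ranks are independent and satisfy \eqref{rank} has the law of $(\widetilde Q(Z_n))_{n\ge1}$, where $\widetilde Q$ is a random non-decreasing left-continuous function on $(0,\infty)$, independent of $(Z_n)$.
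\end{itemize}
Under these conditions, every event $B$ of the underlying probability space satisfies
\begin{equation}\label{mix}
\sup_{C\in\cG_n}|P(B\cap C)-P(B)P(C)|\longrightarrow0.
\end{equation}

\head{Remark 2.2.} If the rows are non-increasing and $g_n\to\infty$, then $(a)$ is M\"untz's condition $\sum1/g_n=\infty$. Condition $(e)$ says that the sequence is a growing GOS sample based on a random df. For ordinary order statistics the ranks are uniform, and $(e)$ is de Finetti's theorem for exchangeable sequences without ties.

\head{Lemma 2.1.} If $(X_n)$ is rank-neutral and has independent ranks, then $(R_1,\dots,R_n)$ is independent of $\sigma(\bX_n,\bX_{n+1},\dots)$.

\head{Proof.} For $N\ge n$, the rv's $R_1,\dots,R_N,\bX_N$ are independent, and $(\bX_n,\dots,\bX_N)$ is a function of $(R_{n+1},\dots,R_N,\bX_N)$.\eop

\head{Proof of the implication $(a)\Rightarrow(b)$:} For $t>0$ and large $N$, let $r_N(t)$ be the least $r$ with $\sum_{j\le r}1/\gamma_{j,N}\ge t$. Fix $K$. The entries of row $N$ that exceed $K$ come first, and for large $N$ the sum of their reciprocals exceeds $t$. Then $\gamma_{j,N}>K$ for all $j\le r_N(t)$. Hence $Z_{r_N(t):N}$ has mean in $[t,t+1/K]$ and variance at most $(t+1/K)/K$. Since $K$ is arbitrary,
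\begin{equation}\label{conc}
Z_{r_N(t):N}\pto t .
\end{equation}
For $i\le N$, the event $\{Z_i\le Z_{r_N(t):N}\}$ is determined by $R_1,\dots,R_N$. The rv $Z_i$ has no atoms, because it is one of the coordinates of $\bZ_i$. By \eqref{conc}, the indicator of this event converges in probability to that of $\{Z_i\le t\}$. This proves $(b)$.

\head{Proof of the implications $(b)\Rightarrow(c),(d)$:} Let $f=P(B\mid Z_1,Z_2,\dots)$ and $f_n=P(B\mid R_1,\dots,R_n)$. By $(b)$ and martingale convergence, $E|f-f_n|\to0$. For $C\in\cG_n$ we have $P(B\cap C)=E(f1_C)$, while Lemma 2.1 gives $P(B)P(C)=E(f_n1_C)$. This proves \eqref{mix}, which contains $(d)$. Taking $C=B\in\bigcap_n\cG_n$ gives $(c)$.

\head{Proof of the implication $(a)\Rightarrow(e)$:} Let $(X_n)$ be a sequence as in $(e)$. Apply the functions in $(b)$ to its ranks. This gives, on the same probability space, a copy of $(Z_n)$ with the same ranks. Almost surely, $X_i<X_j$ if and only if $Z_i<Z_j$.

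Choose a subsequence along which \eqref{conc} holds almost surely for all rational $t>0$. In particular, the $Z_i$ are almost surely dense in $(0,\infty)$. Therefore
$$\widetilde Q(t)=\sup\{X_i:Z_i<t\},\qquad t>0,$$
is finite, non-decreasing and left-continuous, and $\widetilde Q(Z_i)\le X_i\le\widetilde Q(Z_i+)$.

For rational $s>0$, let $L(s)$ be the lower limit of $X_{r_N(s):N}$ along the subsequence. If $t'<s<t$, then $\widetilde Q(t')\le L(s)\le\widetilde Q(t)$. Hence $\widetilde Q(t)=\sup_{s<t}L(s)$. It follows that, up to null sets, $\widetilde Q$ is measurable with respect to $\sigma(\bX_n,\bX_{n+1},\dots)$ for every $n$. By Lemma 2.1 it is independent of the whole sequence of ranks, and so of $(Z_n)$. Since $Z_i$ has no atoms, it is almost surely a continuity point of $\widetilde Q$. Thus $X_i=\widetilde Q(Z_i)$.

For the converse implications we use the following lemma.

\head{Lemma 2.2.} If $(a)$ fails, there are non-random indices $r_N$ such that $Z_{r_N:N}$ converges almost surely to a positive finite rv $Y$ without atoms.

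\head{Proof.} Suppose first that some row $n$ is not non-increasing. The same is true of every later row, since it contains row $n$ as a subsequence. If $h_{1,N}>0$, then the entry deleted from row $N+1$ is the first one. In that case $\gamma_{r+1,N+1}=\gamma_{r,N}\le\gamma_{r,N+1}$ for all $r\le N$, so row $N+1$ is non-increasing. Hence $h_{1,N}=0$ for all $N\ge n$, and \eqref{rank} gives $Z_{1:N}=Z_{1:n}$. Take $r_N=1$.

Now let all rows be non-increasing. If $(g_n)$ is bounded, then $Z_{1:N}$ decreases to an exponential rv with rate $\sup g_n$, and again we take $r_N=1$.

In the remaining case $(g_n)$ is unbounded and $\sum_{g_n>K}1/g_n<\infty$ for some $K$. Put $r_N=\#\{n\le N:g_n>K\}$, which is positive for large $N$. If $g_{N+1}\le K$, then $r_{N+1}=r_N$ and $h_{r,N}=0$ for $r\le r_N$, so $Z_{r_{N+1}:N+1}=Z_{r_N:N}$. If $g_{N+1}>K$, then $r_{N+1}=r_N+1$, so $Z_{r_{N+1}:N+1}\ge Z_{r_N:N}$. Thus $Z_{r_N:N}$ is non-decreasing. Its limit has the law of $\sum_{g_n>K}E_n/g_n$, which is finite and has no atoms.\eop

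\head{Proof that each of $(b)$--$(e)$ implies $(a)$:} Suppose that $(a)$ fails, and take $Y$ from Lemma 2.2. It is measurable with respect to $\bigcap_n\cG_n$, so $(c)$ fails, and hence so does $(b)$. Conditioning on the event that $Y$ is below its median changes the weak limit of $Z_{r_N:N}$, so $(d)$ fails.

Finally put $X_i=Z_i-Y$. This sequence has the same ranks as $(Z_n)$. It is rank-neutral by Lemma 2.1, and $X_{r_N:N}\to0$ almost surely. Suppose that it has the law of $(\widetilde Q(Z_n))$ as in $(e)$. There are no ties, and $\bZ_2$ has a positive density on $\{0<x<y\}$, so $\widetilde Q$ is almost surely strictly increasing. Also $\widetilde Q(Z_{r_N:N})\to0$ almost surely. Hence $\widetilde Q$ is negative on $(0,Y)$ and positive on $(Y,\infty)$. So $Y$ is a function of $\widetilde Q$ and is independent of $\widetilde Q$, which makes it constant. This contradiction shows that $(e)$ fails, and Theorem 2.2 is proved.\eop

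\subsection{A random sample size that depends on the observations}
In this subsection
\begin{equation}\label{g}
\gamma_{r,n}=g_{n-r+1},\qquad 0<g_1\le g_2\le\cdots .
\end{equation}
In a life test, this means that the total failure rate depends only on the number of failures still to be observed, and is non-decreasing in that number. These arrays satisfy condition $(ii)$ of Theorem 2.1. Fix $q\ge2$ and put
$$V_n=(X_{1:n},\dots,X_{q:n},X_{n-q+1:n},\dots,X_{n:n}),$$
with $V_n=0$ for $n<q$. A {\it random index} is a sequence of positive integer rv's $\nu_n$, defined jointly with the sample, such that $\nu_n/n\pto T$ for some rv $T$ with values in $(0,\infty)$. No other restriction is placed on the dependence. We write $((\nu_n^*),T^*)$ for a copy of $((\nu_n),T)$ that is independent of the sample.

\head{Theorem 2.3.} Let $(X_n)$ be the growing GOS sample with the array \eqref{g}, based on a continuous df. Consider the following four conditions:
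\begin{itemize}
\item[$(i)$] $\sum_n1/g_n=\infty$;
\item[$(ii)$] $\inf_ng_n/n>0$;
\item[$(iii)$] $\lim_{\delta\downarrow0}\limsup_{n\to\infty}g_{[(1+\delta)n]}/g_n=1$;
\item[$(iv)$] $d_{TV}(V_{\nu_n},V_{\nu_n^*})\to0$ for every random index.
\end{itemize}
Then $(iv)$ holds if and only if $(i)$, $(ii)$ and $(iii)$ all hold.

\head{Remark 2.3.} Total variation does not increase under measurable maps. Under $(iv)$, every limit theorem with an independent index therefore carries over to a dependent one, whatever the normalization. This covers lower-lower, upper-upper and lower-upper pairs, ranges and midranges. For the same reason, the sufficiency part also holds for $X_n=Q(Z_n)$ with a discontinuous $F$. The indices used below to prove necessity are stopping times, so the theorem is unchanged if $(iv)$ is required only for stopping times.

\head{Proof of the implication $(i)+(ii)+(iii)\Rightarrow(iv)$:} Throughout the proof we may take $X_n=Z_n$. As in the i.i.d.\ theory, we discretize $T$. Conditions $(i)$ and $(ii)$ imply condition $(a)$ of Theorem 2.2, so \eqref{mix} holds. By \eqref{rank}, for $j>q$,
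$$P(R_j>j-q)=\frac{g_q}{g_j},\qquad P(R_j>q)=\frac{g_{j-q}}{g_j}.$$
For $q<u\le v$, let $C(u,v)$ be the event that $R_j\le q$ or $R_j>j-q$ for some $j$ with $u<j\le v$. It belongs to $\cG_u$, and outside it $V_u=V_{u+1}=\dots=V_v$. The ranks are independent and the product $\prod_{j=u+1}^vg_{j-q}/g_j$ telescopes, so
$$P(C(u,v))\le\frac{g_q(v-u)}{g_u}+1-\Big(\frac{g_{u-q}}{g_v}\Big)^q .$$
By $(ii)$ and $(iii)$, the quantity $\theta(\delta)=\limsup_{u\to\infty}P(C(u,[(1+2\delta)u]))$ tends to zero as $\delta\downarrow0$.

Fix $\delta>0$. Choose points $t_i=t_0(1+\delta)^i$, $0\le i\le p+1$, which are not atoms of $T$, so that the disjoint events $B_i=\{t_i<T<t_{i+1}\}$, $0\le i\le p$, have total probability at least $1-\delta$. Put $u_i=[nt_i]$ and $v_i=[(1+2\delta)u_i]$. Since $\nu_n/n\pto T$, we have $P(B_i\setminus\{u_i\le\nu_n\le v_i\})\to0$. Thus, uniformly in Borel sets $S$,
$$\Big|P(V_{\nu_n}\in S)-\sum_iP(B_i\cap\{V_{u_i}\in S\})\Big|\le\delta+\sum_iP(B_i\cap C(u_i,v_i))+o(1).$$
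Applying \eqref{mix} to both sums, we get
$$\limsup_{n\to\infty}\,\sup_S\Big|P(V_{\nu_n}\in S)-\sum_iP(B_i)P(V_{u_i}\in S)\Big|\le\delta+\theta(\delta).$$
The same bound, with the same approximating sum, holds for $\nu_n^*$. Hence the upper limit of $d_{TV}(V_{\nu_n},V_{\nu_n^*})$ is at most $2\delta+2\theta(\delta)$. Let $\delta\downarrow0$.

\head{Proof of the implication $(iv)\Rightarrow(i)$:} Suppose that $\sum1/g_n<\infty$. Then $Z_{N:N}$ increases to a finite rv $Y$ without atoms, and $Z_{1:N}\to0$. Let $y$ be a median of $Y$. The difference $Z_{N:N}-Z_{1:N}$ also tends to $Y$, and it is independent of $Z_{1:N}$. Hence, uniformly in $x>0$,
\begin{equation}\label{half}
P(Z_{1:N}>x,\ Z_{N:N}>y)=\tfrac12e^{-g_Nx}+o(1).
\end{equation}
Let $\nu_n=2n$ if $Z_{n:n}>y$, and $\nu_n=n$ otherwise. Then $\nu_n/n\to1+1_{\{Y>y\}}$. Put $\lambda_n=g_{2n}/g_n$, and consider the event that the minimum exceeds $1/g_n$ and the maximum exceeds $y$. We have $P(Z_{n:n}\le y<Z_{2n:2n})\to0$. So, by \eqref{half}, the event has probability $\frac12e^{-\lambda_n}+o(1)$ at the index $\nu_n$, and $\frac14(e^{-1}+e^{-\lambda_n})+o(1)$ at the index $\nu_n^*$.

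Moreover $\lambda_n>2$ infinitely often. Otherwise $2^j/g_{2^j}$ would be eventually non-decreasing, and $\sum1/g_n$ would diverge by Cauchy's condensation test. Hence $(iv)$ fails.

\head{Proof of the implication $(iv)\Rightarrow(ii)$:} Suppose that $g_{n_l}/n_l\to0$ along a subsequence. Choose integers $w_l=o(n_l)$ with $w_l/g_{n_l}\to\infty$, and let $J_l=\{j:n_l-w_l<j\le n_l\}$. The record indicators $I_j=1_{\{R_j=j\}}$ are independent with means $g_1/g_j$. Therefore $N_l=\sum_{j\in J_l}I_j\pto\infty$.

Call $j$ a success if $I_j=1$ and $Z_{j:j}-Z_{j-1:j}>1$. By Theorem 2.1, given $Z_1,\dots,Z_{j-1}$ and $I_j=1$, this spacing is exponential with rate $g_1$. Put $\pi=1-e^{-g_1}$. Then the rv $\pi^{-I_j}1_{\{j\text{ is not a success}\}}$ has conditional mean one given $Z_1,\dots,Z_{j-1}$. Multiplying over $j\in J_l$, we get $E(\pi^{-N_l}1_{\{\text{no success in }J_l\}})=1$. Thus, for every $K$,
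$$P(\text{no success in }J_l)\le\pi^K+P(N_l<K),$$
and so this probability tends to zero.

Let $\nu_{n_l}$ be the first success in $J_l$, or $n_l$ if there is none, and let $\nu_n=n$ for all other $n$. Then $\nu_n/n\to1$. The top spacing exceeds $1$ with probability tending to one at the index $\nu_{n_l}$, and with probability $e^{-g_1}$ at the index $\nu_{n_l}^*$. Hence $(iv)$ fails.

\head{Proof of the implication $(iv)\Rightarrow(iii)$:} If $(iii)$ fails, there are $\eta>0$, a strictly increasing sequence $u_l$ and integers $v_l\ge u_l$ such that $v_l/u_l\to1$ and $\lambda_l=g_{v_l}/g_{u_l}\ge1+\eta$. Let $\nu_{u_l}=v_l$ if $Z_{1:u_l}>1/g_{u_l}$, and let $\nu_n=n$ in all other cases. Then $\nu_n/n\to1$.

Since $Z_{1:v_l}\le Z_{1:u_l}$, the minimum at the index $\nu_{u_l}$ exceeds $1/g_{u_l}$ exactly when $Z_{1:v_l}$ does. This has probability $e^{-\lambda_l}$. At the index $\nu_{u_l}^*$ the probability is $e^{-1}e^{-\lambda_l}+(1-e^{-1})e^{-1}$. The difference is $(1-e^{-1})(e^{-1}-e^{-\lambda_l})$, which is bounded away from zero. Hence $(iv)$ fails, and Theorem 2.3 is proved.\eop

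\head{Corollary 2.1.} Assume \eqref{g} with $g_n/n\to c\in(0,\infty)$, and put $A_n=\sum_{j\le n}1/g_j$. For every random index, jointly for $1\le r,s\le q$,
\begin{align*}
cn\,Z_{r:\nu_n}&\wto\frac{E_1'+\dots+E_r'}{T},\\
Z_{\nu_n-s+1:\nu_n}-A_n&\wto\frac{\log T}{c}+\sum_{j\ge1}\frac{E_j-1}{g_j}-\sum_{j<s}\frac{E_j}{g_j}.
\end{align*}
Here the $E_j$ and $E_j'$ are standard exponential rv's, independent of each other and of $T$.

\head{Proof of Corollary 2.1.} Conditions $(i)$--$(iii)$ hold, so we may replace $\nu_n$ by $\nu_n^*$. By conditioning and dominated convergence, it is then enough to treat a non-random index $N$ with $N/n\to z>0$. The vector $\bZ_N$ can be represented as $Z_{N-s+1:N}=\sum_{j=s}^NE_j/g_j$, $1\le s\le N$. The $q$ lowest values involve only the last $q$ terms, for which $cn/g_j\to1/z$. Removing these terms changes the $q$ highest values by $o_p(1)$ and makes them independent of the lowest. Finally, $A_N-A_n\to c^{-1}\log z$, and $\sum(E_j-1)/g_j$ converges because $\sum g_j^{-2}<\infty$.\eop

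\section{Illustrative examples}
The first three examples apply the theorems to standard GOS models. The last shows that rank-neutrality cannot be left out.

\head{Example 3.1 (Kamps' parametrization).} Fix $k>0$ and a sequence $m_1,m_2,\dots$ such that all the numbers $\gamma_{r,n}=k+\sum_{j=r}^{n-1}(m_j+1)$ are positive. Then $h_{r,n}=m_n+1$ for all $r\le n$. If $m_n=-1$, row $n$ is row $n+1$ without its last entry. If $m_n>-1$, only the first entry can be deleted, and this works exactly when $m_1=\dots=m_n$. Hence a growing sample exists if and only if, for every $n$,
$$m_n=-1\qquad\text{or}\qquad m_1=\dots=m_n>-1.$$
If some $m_n$ equals $-1$, then so do all later ones, and $(g_n)$ is bounded. Within this family, therefore, the $m$-GOS with $m>-1$ are exactly the models whose growing sample exists and has the properties of Theorem 2.2.

\head{Example 3.2 ($m$-GOS).} Here $g_n=(m+1)(\ell+n-1)$ with $\ell=k/(m+1)$. On the exponential scale, each new observation has hazard rate $m+1$ below the current maximum and $k$ above it. The sequence $e^{-(m+1)Z_n}$ is that of Kerov and Tsilevich (1995) with Ewens parameter $\ell$.

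Theorem 2.3 applies for every $\ell>0$, integer or not. Put $L_m=1-(1-F)^{m+1}$, and suppose that $nL_m(x_n)\to\rho$ and $n(1-L_m(y_n))\to\kappa$, where $0<\rho,\kappa<\infty$. The rv $e^{-(m+1)Z_{N-s+1:N}}$ has the beta law with parameters $\ell+s-1$ and $N-s+1$. The argument of Corollary 2.1 therefore gives, for every random index,
$$P(X_{r:\nu_n}\le x_n,\ X_{\nu_n-s+1:\nu_n}\le y_n)\longrightarrow\int_0^\infty\Gamma_r(z\rho)\,\{1-\Gamma_{\ell+s-1}(z\kappa)\}\,dH(z).$$
Here $H$ is the df of $T$ and $\Gamma_a$ is the gamma df with shape $a$. Theorem 2.3 of Abd Elgawad et al.\ (2017), stated for an independent index, displays the product of the two separate integrals instead. The first factor is strictly increasing in $z$ and the second is strictly decreasing, so that product is too large unless $H$ is degenerate.

\head{Example 3.3 (progressive censoring and sequential order statistics).} Suppose that $c_j\ge0$ surviving units are withdrawn at the $j$th failure counted from the end, where $c_j$ does not depend on $n$. Then \eqref{g} holds with $g_n=\sum_{j\le n}(1+c_j)$. Conditions $(i)$--$(iii)$ of Theorem 2.3 hold for every bounded scheme $(c_j)$, even if $g_n/n$ does not converge. For $c_j=j$ only $(i)$ fails.

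For sequential order statistics with $g_n=n^a$, $a\ge0$, the zero--one law holds if and only if $0<a\le1$, whereas $(iv)$ holds if and only if $a=1$. For $0<a<1$ only $(ii)$ fails, and for $g_n=2^{[\log_2n]}$ only $(iii)$ fails. Thus none of the three conditions is redundant, and mixing alone does not give $(iv)$.

\head{Example 3.4 (correct laws at every size are not enough).} Cut an i.i.d.\ standard exponential sequence into consecutive blocks, the $l$th of length $2w_l$ with $w_l=2^{l^2}$. The number $s_l$ of terms before block $l$ is $o(w_l)$. Let $\xi$ be an independent rv equal to $0$ or $1$ with equal probabilities. In every block exchange the two halves, if necessary, so that the block maximum lies in the first half exactly when $\xi=1$.

Each rearranged block, taken alone, is still i.i.d. The ordered values of the earlier blocks are not affected by the exchanges, so they are independent of this block. Hence, for every $n$, the order statistics of the first $n$ terms have exactly the law of ordinary exponential order statistics.

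Put $n_l=s_l+w_l$. Let $\nu_{n_l}=n_l+\xi w_l$, and let $\nu_n=(1+\xi)n$ for all other $n$. Then $\nu_n/n\to1+\xi$. At the index $\nu_{n_l}$ the earlier blocks are negligible. With probability tending to one, the maximum is the smaller of the two half-block maxima if $\xi=0$, and the larger if $\xi=1$. Let $\Lambda(x)=\exp(-e^{-x})$. After subtracting $\log n_l$, the maximum has the limit df
$$\tfrac12\{1-(1-\Lambda)^2\}+\tfrac12\Lambda^2=\Lambda .$$
With an independent index the limit df is $\frac12(\Lambda+\Lambda^2)$. So the random index theorem does not follow from the laws \eqref{gos} alone, even when the samples are nested.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Abd Elgawad, M. A., Elsawah, A. M., Qin, H. and Yan, T. (2017). Asymptotic generalized bivariate extreme with random index. arXiv preprint.
\item Barakat, H. M. and El-Shandidy, M. A. (1990). On the limit distribution of the extremes of a random number of independent random variables. {\it J. Statist. Plann. Inference} 26, 353--361.
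\item Barakat, H. M., Nigm, E. M. and Abd Elgawad, M. A. (2014). Limit theory for bivariate extreme generalized order statistics and dual generalized order statistics. {\it ALEA} 11, 331--340.
\item Barber, R. F., Cand\`es, E. J., Ramdas, A. and Tibshirani, R. J. (2023). De Finetti's theorem and related results for infinite weighted exchangeable sequences. arXiv:2304.03927.
\item Barndorff-Nielsen, O. (1964). On the limit distribution of the maximum of a random number of independent random variables. {\it Acta Math. Acad. Sci. Hungar.} 15, 399--403.
\item Cramer, E. and Kamps, U. (2003). Marginal distributions of sequential and generalized order statistics. {\it Metrika} 58, 293--310.
\item Galambos, J. (1987). {\it The Asymptotic Theory of Extreme Order Statistics}, 2nd ed. Krieger, Malabar.
\item Gnedin, A. (2006). Coherent random permutations with record statistics. arXiv:math/0611538.
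\item Hewitt, E. and Savage, L. J. (1955). Symmetric measures on Cartesian products. {\it Trans. Amer. Math. Soc.} 80, 470--501.
\item Hirschman, I. I. and Widder, D. V. (1949). Generalized Bernstein polynomials. {\it Duke Math. J.} 16, 433--438.
\item Kamps, U. (1995). {\it A Concept of Generalized Order Statistics}. Teubner, Stuttgart.
\item Kerov, S. V. and Tsilevich, N. V. (1995). Stick breaking process generated by virtual permutations with Ewens distribution. {\it Zap. Nauchn. Sem. POMI} 223, 162--180.
\item Najnudel, J. and Pitman, J. (2019). Feller coupling of cycles and Poisson spacings. arXiv:1907.09587.
\item R\'enyi, A. (1958). On mixing sequences of sets. {\it Acta Math. Acad. Sci. Hungar.} 9, 215--228.
\item Silvestrov, D. S. and Teugels, J. L. (1998). Limit theorems for extremes with random sample size. {\it Adv. Appl. Probab.} 30, 777--806.
\item Whitt, W. (1981). Comparing counting processes and queues. {\it Adv. Appl. Probab.} 13, 207--220.
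\end{list}

\end{document}
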